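# Exact Rates and Limit Cycles for Alternating Regret Matching⁺

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating regret matching⁺ (RM⁺), the update behind CFR⁺, is a standard method for solving zero-sum games. Its average strategies are guaranteed to converge at rate $T^{-1/2}$, but are usually much faster. We show that the guarantee cannot be improved. On an open set of $4\times4$ games, the algorithm approaches a limit cycle from its standard initialization, and its duality gap is $\Theta(T^{-1/2})$. We also find the exact rate in $2\times2$ games with a unique, fully mixed equilibrium $(x^*,y^*)$. Unless the regret stays bounded, it grows as $T^\gamma$, where $1/\gamma=7/2+(2x_1^*-1)^2+(2y_1^*-1)^2$. On a benchmark where a gap of about $T^{-0.74}$ had been measured, the asymptotic rate is $T^{-313/411}$.

## 1 Introduction

Large zero-sum games are usually solved by letting two regret minimizers play against each other. A very successful choice is RM⁺ [Tammelin, 2014], a clipped form of regret matching [Hart and Mas-Colell, 2000], with the players updating in turn. Run at every information set with linearly weighted averages, this is CFR⁺, which essentially solved heads-up limit Texas hold'em [Bowling et al., 2015].

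The speed of this method is poorly understood. Its duality gap is provably $O(T^{-1/2})$ [Burch et al., 2019], while in poker it often decays like $1/T$. Farina et al. [2019] measured an intermediate rate on a $2\times2$ game, and Cai et al. [2025] observed numerically that the last iterate can fail to converge. In potential games, the regret was recently shown to be bounded [Dewasurendra and Jayawardhana, 2026]. For zero-sum games, we know of neither a better guarantee nor a matching lower bound on a fixed game.

We study the question by splitting each regret vector into a scale and a direction. The strategy depends only on the direction, and the scale acts as an inverse stepsize. At large scale the directions circle around the equilibrium. The rate is decided by how the size of these circles changes as the scale grows.

**Our Contributions.** We prove that the $T^{-1/2}$ rate is tight (Theorem 3.2). The lower bound holds for a fixed game, at all large times, and for uniform, linear and quadratic averaging. It is stable under perturbation of the payoffs. In the same games the last iterate stays away from equilibrium.

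For two actions, we show that an asymptotic invariant ties the scale to the distance from equilibrium. This gives exact, game-dependent exponents for the regret, the last iterate and the averages (Theorem 3.1).

### 1.1 Setup

The row player maximizes $x^\top Ay$, where $A\in\mathbb R^{n\times n}$. The algorithm keeps vectors $R_t,Q_t\ge0$ and plays $x_t=R_t/\mathbf 1^\top R_t$ and $y_t=Q_t/\mathbf 1^\top Q_t$. A zero vector gives the uniform strategy. One round is
$$
\begin{aligned}
R_{t+1}&=[R_t+Ay_t-(x_t^\top Ay_t)\mathbf 1]^+,\\
Q_{t+1}&=[Q_t-A^\top x_{t+1}+(x_{t+1}^\top Ay_t)\mathbf 1]^+.
\end{aligned}\tag{1}
$$
The standard initialization is $R_0=Q_0=0$. An *unclipped round* is (1) without the positive parts. A prime denotes the value after one round, $\Delta$ the change in one round, and $\|\cdot\|$ the Euclidean norm.

The row player's regret is $\max_i\sum_{t<T}((Ay_t)_i-x_t^\top Ay_t)$. The duality gap is $\operatorname{gap}(x,y)=\max_i(Ay)_i-\min_j(A^\top x)_j$. We write $\operatorname{gap}_k(T)$ for the gap of the average of $(x_t,y_t)_{1\le t\le T}$ with weights $t^k$. CFR⁺ on a matrix game is the case $k=1$. Shifting one player's index changes the averages by $O(1/T)$, which affects none of our results.

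**Scale and direction.** Suppose the equilibrium $(x^*,y^*)$ is unique and fully mixed. Adding a constant to $A$ does not change (1), so assume $Ay^*=0$ and $A^\top x^*=0$. Define
$$
N_1=\|x^*\|\|R\|,\quad N_2=\|y^*\|\|Q\|,\quad h=(N_1N_2)^{-1/2},\quad \rho=\log(N_1/N_2).
$$
Let $p$ be the component of $R/\|R\|$ orthogonal to $x^*$, and $q$ the component of $Q/\|Q\|$ orthogonal to $y^*$. The state is described by $h$ and $z=(p,q,\rho)$. The amplitude $a=\|(p,q)\|$ is comparable to the distance from equilibrium.

The game enters through $B=\|x^*\|\|y^*\|A$ and
$$
\tau=\frac{x^*}{\|x^*\|}-\|x^*\|\mathbf 1,\qquad \sigma=\frac{y^*}{\|y^*\|}-\|y^*\|\mathbf 1 .
$$
Here $\tau\perp x^*$ and $\|\tau\|^2=n\|x^*\|^2-1$, and likewise for $\sigma$. Set
$$
c_1=\frac{\|x^*\|}{\|x\|}=\sqrt{1-\|p\|^2}-\tau^\top p,\qquad c_2=\frac{\|y^*\|}{\|y\|}=\sqrt{1-\|q\|^2}-\sigma^\top q .
$$
The current payoff is then $g=x^\top Ay=p^\top Bq/(c_1c_2)$. Finally, define the *energy*
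$$
H=N_1+N_2-x^{*\top}R-y^{*\top}Q .
$$
The product $hH$ depends only on $z$, and $hH\asymp a^2$ for bounded $\rho$. Implicit constants may depend on the game and the initialization. All expansions are uniform on compact sets of $z$.

## 2 Continuous Time Analysis

We first describe the motion at large scale, and then the slow drift caused by the discrete steps. Proofs for this section are in Appendix A.

**Lemma 2.1 (Limiting flow).** *For small $ha$, an unclipped round has the form $z'=z+hF(z,h)$, $h'=h-h^3G(z,h)$, with $F,G$ smooth up to $h=0$. The flow of $F(\cdot,0)$ is*
$$
\dot p=e^{-\rho/2}(Bq/c_2+g\tau),\qquad \dot q=-e^{\rho/2}(B^\top p/c_1+g\sigma),\qquad\dot\rho=0. \tag{2}
$$
*It conserves $hH$.*

The scales are frozen in the flow but grow in discrete time. The next lemma allows clipping.

**Lemma 2.2 (Scales).** *Along (1), $\Delta\|R\|^2\ge\|\Delta R\|^2$ and $\Delta\|Q\|^2\ge\|\Delta Q\|^2$. Moreover, $1+\|R_t\|\asymp1+\|Q_t\|$.*

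An exact identity links this growth to the energy.

**Lemma 2.3 (Energy).** *Let $E=H+g/2$. In an unclipped round,*
$$
\Delta E=\sum_{i=1}^2\Delta(N_i^2)\left(\frac1{N_i+N_i'}-\frac1{2N_i'c_i'}\right).\tag{3}
$$
*With $d_1=\|Bq/c_2+g\tau\|^2+g^2$ and $d_2=\|B^\top p/c_1+g\sigma\|^2+g^2$, we have*
$$
\Delta N_i=\frac{d_i}{2N_i}+O(h^2a^2),\qquad \Delta E=\sum_i\frac{d_i}{2N_i}\Big(1-\frac1{c_i}\Big)+O(h^2a^2).\tag{4}
$$

To leading order, a player creates energy only when $c_i>1$, that is, when its strategy is closer to uniform than its equilibrium strategy is.

**Lemma 2.4 (Volume).** *For small $h$, an unclipped round does not expand the measure $(\mathbf 1^\top R)(\mathbf 1^\top Q)\,dR\,dQ$. The limiting flow preserves this measure.*

If $J(z)$ is conserved by (2), then $J'=J+h^2f(z,h)$ with $f$ smooth. On a periodic orbit of (2), let $\bar f,\bar G$ be the time averages of $f(\cdot,0)$ and $G(\cdot,0)$. The ratio $\bar f/\bar G$ is the mean change of $J$ per unit of $\log(1/h)$. We look for an orbit on which it vanishes, so that the energy grows as fast as the scale.

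Take the orthonormal vectors $e_0=\mathbf 1/\sqrt3$, $e_1=(1,-1,0)/\sqrt2$ and $e_2=(-1,-1,2)/\sqrt6$. Let $\tilde e_2=(e_2-\varepsilon e_0)/\sqrt{1+\varepsilon^2}$ and
$$
A_\varepsilon=\frac3{\sqrt{1+\varepsilon^2}}\Big(e_1e_1^\top+\big(2-\tfrac3{64}\varepsilon^2\big)\tilde e_2e_2^\top\Big).
$$
The equilibrium is $x^*=(e_0+\varepsilon e_2)/\sqrt3$, $y^*=\mathbf 1/3$. In the bases $(e_1,\tilde e_2)$ for $p$ and $(e_1,e_2)$ for $q$,
$$
B=\operatorname{diag}\big(1,\,2-\tfrac3{64}\varepsilon^2\big),\qquad \tau=(0,\varepsilon),\qquad\sigma=0 .
$$
The two frequencies are nearly in the ratio $1:2$. This resonance correlates large values of $d_1$ with large values of $c_1$.

**Proposition 2.5 (A balanced cycle).** *Let $A=A_\varepsilon$ with $\varepsilon>0$ small, and let $J=(u,\rho)$ with $u=2hH/\varepsilon^2$. There are a point $J_0=(7/400,0)+O(\varepsilon^2)$ and a smooth family of periodic orbits $\Gamma_J$ of (2), one in each level set with $J$ near $J_0$, such that:*

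1. *The two nontrivial Floquet multipliers of $\Gamma_J$ are $e^{\pm i\vartheta}$, with $0<\vartheta<2\pi/3$.*
2. *We have $\bar G(J_0)>0$ and $\bar f(J_0)=0$. The eigenvalues of $D\bar f(J_0)/\bar G(J_0)$ are $-1+O(\varepsilon^2)$ and $-43/49+O(\varepsilon^2)$.*
3. *On $\Gamma_{J_0}$ the strategies are fully mixed, and $0.94\varepsilon<e_2^\top R/\|R\|<1.06\varepsilon$.*
4. *The orbit $\Gamma_{J_0}$ contains a point with $q=0$.*

## 3 Discrete Time Analysis

We now return to the algorithm (1), including clipping.

**Two Actions.** With two actions there is only one frequency, and the energy decays as a power of the scale.

**Theorem 3.1 (Exact rates).** *Let $A$ be a $2\times2$ game with a unique, fully mixed equilibrium. Put*
$$
\kappa=\tfrac12+(2x_1^*-1)^2+(2y_1^*-1)^2,\qquad \gamma=\frac1{3+\kappa}.
$$
*From any $R_0,Q_0\ge0$, one of the following holds.*

*(a) The sequence $(R_t,Q_t)$ is bounded.*

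*(b) The product $HN_1^\kappa$ converges to a positive limit. The regret is $\Theta(T^\gamma)$, and $\operatorname{gap}(x_T,y_T)=\Theta(T^{\gamma-1/2})$. If $x^*$ and $y^*$ are not both uniform, then $\operatorname{gap}_k(T)=\Theta(T^{\gamma-1})$ for every $k\ge0$.*

*Case (b) holds if, at some time, $(x_t,y_t)\ne(x^*,y^*)$ and*
$$
3\|R_t\|\|Q_t\|>(A_{11}-A_{12}-A_{21}+A_{22})^2\,\|x^*\|^3\|y^*\|^3.\tag{5}
$$

The proof is in Appendix B. Since $2/11<\gamma\le2/7$, these rates for the averages lie strictly between $T^{-1/2}$ and $1/T$. Polynomial weights do not change the exponent.

**A Concrete Example.** Farina et al. [2019] ran CFR⁺ on $A=\begin{pmatrix}5&-1\\0&1\end{pmatrix}$ and fitted a rate of about $T^{-0.74}$. Here $x_1^*=1/7$ and $y_1^*=2/7$, and the right side of (5) is below $15$.

The standard initialization gives $Q_1=(0,3)$ and $R_2=(3/4,2)$. Norms are nondecreasing, so (5) holds at $t=2$. If the row player minimizes instead, then $R_2=(2,3/4)$ and $Q_2=(45/11,1/2)$, and (5) holds again. Hence $\gamma=98/411$, and the gap is $\Theta(T^{-313/411})$, where $313/411\approx0.762$.

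**Larger Games.** With three active actions, the cycle of Proposition 2.5 attracts the discrete dynamics. One more action per player steers the standard initialization into its basin.

**Theorem 3.2 (The $T^{-1/2}$ rate is tight).** *There is a nonempty open set of $4\times4$ games on which (1), started from $R_0=Q_0=0$, has regret $\Theta(\sqrt T)$ and satisfies*
$$
\operatorname{gap}_k(T)=\Theta(T^{-1/2})\quad\text{for every }k\in[0,3],\qquad\liminf_{T\to\infty}\operatorname{gap}(x_T,y_T)>0 .
$$

The proof is in Appendix C. The strategies do not change when $A$ is rescaled, so the conclusion holds for some games with integer payoffs. Only the two extra actions are ever clipped, and their instantaneous regrets are always negative. The theorem therefore also covers alternating regret matching without clipping.

## 4 Discussion

**Limitations of our work.** The results are asymptotic. We do not compute how small $\varepsilon$ must be, and the constant in the lower bound may be tiny. We give a sufficient condition for case (b) of Theorem 3.1, but do not classify the bounded trajectories. We also leave open why large poker games appear to avoid slow cycles.

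**Related Work.**

*Regret matching.* Burch et al. [2019] showed that an RM⁺ step does not decrease the mover's payoff. Anagnostides et al. [2025] and Dewasurendra and Jayawardhana [2026] used quantitative forms of this fact, together with the growth of the regret norm, in potential games. Lemma 2.2 is an estimate of the same kind.

Farina et al. [2023] exhibited instabilities of RM⁺ and its predictive version, and obtained faster rates for modified algorithms. Other modifications have last-iterate guarantees [Cai et al., 2025; Li and Huang, 2026]. Our results concern the unmodified algorithm. A manuscript titled *On the convergence of alternating regret matching algorithms* is cited in arXiv:2612.30801. We have not seen it and cannot exclude overlap.

*Alternation.* Bailey et al. [2020] found a corrected energy and volume preservation for alternating gradient descent-ascent. Wibisono et al. [2022] analyzed alternating mirror descent as a symplectic integrator. Lemmas 2.3 and 2.4 are analogues for a method whose stepsize is produced by its own trajectory. The averaging and normal form techniques are classical [Sanders et al., 2007].

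*Normalized parametrizations.* Norm growth under orthogonal updates also occurs in weight normalization [Salimans and Kingma, 2016]. There, Wu et al. [2020] control an orthogonal component through an invariant that couples it to the scale. The product $HN_1^\kappa$ plays this role in Theorem 3.1, although it is conserved only asymptotically.

## References

- I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, T. Sandholm. Convergence of regret matching in potential games and constrained optimization. Preprint, 2025.
- J. Bailey, G. Gidel, G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*, 2020.
- M. Bowling, N. Burch, M. Johanson, O. Tammelin. Heads-up limit hold'em poker is solved. *Science*, 2015.
- N. Burch, M. Moravčík, M. Schmid. Revisiting CFR⁺ and alternating updates. *JAIR*, 2019.
- Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. *ICLR*, 2025.
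- P. Dewasurendra, S. Jayawardhana. Self-bounding regret matching+ in potential games and product-simplex optimization. arXiv:2608.17417, 2026.
- G. Farina, C. Kroer, T. Sandholm. Optimistic regret minimization for extensive-form games via dilated distance-generating functions. *NeurIPS*, 2019.
- G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo. Regret matching+: (In)stability and fast convergence in games. *NeurIPS*, 2023.
- S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
- B. Li, L. Huang. Linear last-iterate convergence of single-call scale-invariant regret matching. arXiv:2611.36410, 2026.
- T. Salimans, D. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.
- J. Sanders, F. Verhulst, J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.
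- O. Tammelin. Solving large imperfect information games using CFR⁺. arXiv:1407.5042, 2014.
- A. Wibisono, M. Tao, G. Piliouras. Alternating mirror descent for constrained min-max games. *NeurIPS*, 2022.
- X. Wu, E. Dobriban, T. Ren, S. Wu, Z. Li, S. Gunasekar, R. Ward, Q. Liu. Implicit regularization and convergence for weight normalization. *NeurIPS*, 2020.

## A Proofs for Section 2

Let $r=Ay-g\mathbf 1$, and note that $R^\top r=0$. Let $I_1=(x'-x)^\top Ay$ and $I_2=x'^\top A(y-y')$ be the two players' payoff improvements. Then $\Delta g=I_1-I_2$, and $I_1=R'^\top r/\mathbf 1^\top R'$ when $R'\ne0$.

### A.1 Proof of Lemma 2.1

We have $\|x^*\|r=-g\,x^*/\|x^*\|+Bq/c_2+g\tau$. Since $r\perp R$,
$$
N_1'^2=N_1^2+d_1,\qquad N_1'p'=N_1p+Bq/c_2+g\tau .
$$
In the same way, $N_2'^2=N_2^2+d_2$ and $N_2'q'=N_2q-B^\top p'/c_1-g\sigma$, where $d_2,c_1,g$ are now evaluated at $(p',q)$. Substituting $1/N_1=he^{-\rho/2}$ and $1/N_2=he^{\rho/2}$ gives the stated form and (2).

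Up to a change of time, (2) is the flow $\dot R=Ay-g\mathbf 1$, $\dot Q=g\mathbf 1-A^\top x$. This flow conserves $N_1$, $N_2$ and $x^{*\top}R+y^{*\top}Q$. ∎

### A.2 Proof of Lemma 2.2

Coordinatewise $\Delta R\ge r$, so $R^\top\Delta R\ge0$ and $\Delta\|R\|^2\ge\|\Delta R\|^2$. On the support of $R'$ we have $\Delta R=r$, so $R'^\top r=\frac12(\Delta\|R\|^2+\|\Delta R\|^2)$. Therefore
$$
\frac{\Delta\|R\|}{2\sqrt n}\le I_1\le2\Delta\|R\| .
$$
If $R'=0$, all three terms vanish. The same bounds hold for $Q$ and $I_2$. The partial sums of $I_1-I_2=\Delta g$ are bounded, which proves the last claim. ∎

### A.3 Proof of Lemma 2.3

Without clipping, $I_1=\|r\|^2/\mathbf 1^\top R'=\Delta(N_1^2)/(N_1'c_1')$, and likewise for $I_2$. Also,
$$
\Delta(x^{*\top}R+y^{*\top}Q)=-g+x'^\top Ay=I_1 .
$$
Hence $\Delta E=\sum_i(\Delta N_i-I_i/2)$, which is (3). For (4), use $\Delta(N_i^2)=d_i+O(ha^2)$, $d_i=O(a^2)$ and $\Delta c_i=O(ha)$. ∎

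### A.4 Proof of Lemma 2.4

Let $S=\mathbf 1^\top R$ and $\theta=\mathbf 1^\top r/S$. For fixed $Q$, the map $R\mapsto R+r$ has Jacobian $I-\mathbf 1r^\top/S$, with determinant $1-\theta$. It multiplies $S$ by $1+\theta$, so it multiplies the measure by $1-\theta^2$. The column step is the same. For the flow only the first order terms appear, and they cancel. ∎

### A.5 Proof of Proposition 2.5

Replace $(p,q)$ by $\varepsilon(p,q)$. In the new variables,
$$
\frac1{c_1}=1+\varepsilon^2\big(\tfrac12\|p\|^2+p_2\big)+O(\varepsilon^4),\qquad \frac1{c_2}=1+\tfrac12\varepsilon^2\|q\|^2+O(\varepsilon^4).
$$
The flow and the functions $u$, $d_i/\varepsilon^2$ and $(1-1/c_i)/\varepsilon^2$ are smooth in $\varepsilon^2$ up to $0$. At $\varepsilon=0$ the flow is linear, with frequencies $1$ and $2$ for every $\rho$.

**The orbits.** Put $w_j=p_j-iq_j$. For $\rho=0$, up to $O(\varepsilon^4)$,
$$
\begin{aligned}
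\dot w_1&=iw_1+\varepsilon^2\big[\tfrac12\|q\|^2q_1+i(\tfrac12\|p\|^2+p_2)p_1\big],\\
\dot w_2&=2iw_2+\varepsilon^2\big[-\tfrac{3i}{64}w_2+\|q\|^2q_2+2i(\tfrac12\|p\|^2+p_2)p_2+p_1q_1+2p_2q_2\big].
\end{aligned}
$$
To first order in $\varepsilon^2$, only the terms of frequency $j$ in the $j$-th bracket contribute over a period. These terms are
$$
i\big[(\tfrac38|w_1|^2+\tfrac14|w_2|^2)w_1+\tfrac14w_2\bar w_1\big],\qquad
i\big[(\tfrac12|w_1|^2+\tfrac34|w_2|^2-\tfrac3{64})w_2+\tfrac14w_1^2\big].
$$

Write $w_1=\sqrt v\,e^{i\phi}$ and $w_2=\zeta e^{2i\phi}$, and use $(\zeta,J)$ as coordinates on the section $\{q_1=0,\ p_1>0\}$. The return map fixes $J$ and is the identity at $\varepsilon=0$. It therefore has the form $\zeta\mapsto\zeta+2\pi\varepsilon^2Y(\zeta,J,\varepsilon^2)$ with $Y$ smooth. At $\rho=\varepsilon=0$, the terms above give
$$
Y=\frac i4\Big[\big(|\zeta|^2-v-2\operatorname{Re}\zeta-\tfrac3{16}\big)\zeta+v\Big],\qquad v=u-|\zeta|^2 .
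$$
This vanishes at $u=7/400$, $\zeta=1/20$, where $v=3/200$. At that point, the derivative in $(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ is
$$
\frac14\begin{pmatrix}0&3/10\\-49/100&0\end{pmatrix}.
$$
The implicit function theorem gives a locally unique fixed point $\zeta=b(J,\varepsilon^2)$, and hence the orbits $\Gamma_J$.

For small $\varepsilon>0$, the two multipliers are nonreal and close to $1$. The flow preserves a volume and has the three independent first integrals $N_1,N_2,H$, so the product of these multipliers is $1$. This proves item 1.

Since $\sigma=0$, the map $q\mapsto-q$ reverses the flow. It acts on the section by $\zeta\mapsto\bar\zeta$. By uniqueness $b$ is real, which proves item 4.

**The drift.** The change in $g$ has zero mean at order $h$, so (4) also gives the mean change of $H$. By (4), $\bar G>0$, and $\bar f/\bar G$ is smooth in $(J,\varepsilon^2)$ up to $\varepsilon=0$. We compute it at $\varepsilon=0$, writing $\langle\cdot\rangle$ for time averages.

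The linear flow satisfies $N_1\langle p_j^2\rangle=N_2\langle q_j^2\rangle$, so $\langle d_1\rangle/N_1=\langle d_2\rangle/N_2$ to leading order. The $\rho$ component of $\bar f/\bar G$ is therefore $-2\tanh(\rho/2)$, for every $u$.

At $\rho=0$, the orbit is $p=(\sqrt v\cos\phi,\ b\cos2\phi)$, $q=-(\sqrt v\sin\phi,\ b\sin2\phi)$. With $B=\operatorname{diag}(1,2)$,
$$
\begin{gathered}
\langle\|Bq\|^2\rangle=\langle\|Bp\|^2\rangle=\frac{v+4b^2}2,\qquad \langle\|Bq\|^2p_2\rangle=-\frac{vb}4,\\
\langle\|Bq\|^2\|p\|^2\rangle=\langle\|Bp\|^2\|q\|^2\rangle=\frac{v^2}8+\frac{5vb^2}4+\frac{b^4}2 .
\end{gathered}
$$
By (4), the leading terms of the mean changes are
$$
\Delta\log\frac1h=h^2\varepsilon^2\,\frac{v+4b^2}4,\qquad 2\Delta H=h\varepsilon^4\Big(\frac{vb}4-\frac{v^2}8-\frac{5vb^2}4-\frac{b^4}2\Big).
$$
Since $u=2hH/\varepsilon^2=v+b^2$, the $u$ component of $\bar f/\bar G$ equals
$$
\frac{vb-\frac32v^2-10vb^2-6b^4}{v+4b^2}.\tag{6}
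$$
This vanishes at $(v,b)=(3/200,1/20)$. There the denominator is $1/40$, and the numerator has partial derivatives $-1/50$ in $v$ and $-3/1000$ in $b$. Differentiating $Y=0$ gives $db/du=95/49$ and $dv/du=79/98$. The derivative of (6) in $u$ is thus
$$
40\Big(-\frac1{50}\cdot\frac{79}{98}-\frac3{1000}\cdot\frac{95}{49}\Big)=-\frac{43}{49}.
$$
So the Jacobian of $\bar f/\bar G$ is triangular, with eigenvalues $-43/49$ and $-1$. The implicit function theorem gives $J_0$ and item 2.

Finally, on $\Gamma_{J_0}$ the strategies are within $O(\varepsilon)$ of uniform, and $e_2^\top R/\|R\|=\varepsilon(1+\frac1{20}\cos2\phi)+O(\varepsilon^3)$. This proves item 3. ∎

## B Proof of Theorem 3.1

We start with two facts that hold for any $n$ and are used again in Appendix C. Since $Ay$ is orthogonal to the positive vector $x^*$, and $A^\top x$ to $y^*$,
$$
\operatorname{gap}(x,y)\asymp\|Ay\|+\|A^\top x\|\asymp a .\tag{7}
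$$
If clipping eventually stops, summation by parts gives, for every $\psi\perp\mathbf 1$,
$$
\sum_{t=1}^Tt^k\psi^\top Ay_t=T^k\psi^\top R_{T+1}-\sum_{t=2}^T\big(t^k-(t-1)^k\big)\psi^\top R_t+O(1).\tag{8}
$$
These functionals determine a vector in $x^{*\perp}$. The analogous formula holds for the column player.

Now let $n=2$, so that $p,q,B,\tau,\sigma$ are scalars. We have $\kappa=\frac12+\tau^2+\sigma^2$ and
$$
|B|=|A_{11}-A_{12}-A_{21}+A_{22}|\,\|x^*\|^2\|y^*\|^2 .
$$
Rescale $A,R,Q$ by a common factor and orient $q$ so that $B=1$. Condition (5) then reads $h<\sqrt3$.

Write $p=\sin\alpha$ and $q=\sin\beta$. Then $c_1=\cos\alpha-\tau\sin\alpha$ and $c_2=\cos\beta-\sigma\sin\beta$, and
$$
\dot\alpha=\frac{e^{-\rho/2}\sin\beta}{c_1c_2},\quad\dot\beta=-\frac{e^{\rho/2}\sin\alpha}{c_1c_2},\quad d_1=\frac{\sin^2\beta}{c_1^2c_2^2},\quad d_2=\frac{\sin^2\alpha}{c_1^2c_2^2}.
$$

The equilibrium cannot be reached in finite time from elsewhere. Indeed, if $(x',y')=(x^*,y^*)$, then $Q'=Q$ and so $y=y^*$. This in turn gives $R'=R$ and $x=x^*$.

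In Steps 1–4 we assume that (a) fails. Then $a_t>0$ for all large $t$. By Lemma 2.2, both scales tend to infinity and $\rho$ stays bounded.

**Step 1: The amplitude tends to zero.** We have $(c_1-1)/c_1^2\le c_1-1\le-\tau\sin\alpha$. In an unclipped round, this gives
$$
\frac{d_1}{2N_1}\Big(1-\frac1{c_1}\Big)\le-\frac{\tau\sin\alpha\sin^2\beta}{2N_1c_1c_2^2}=\frac{\tau e^{-\rho}}2\,\frac{\sin^2\beta}{c_2}\,\Delta\beta+O(h^2a^2).
$$
A symmetric bound holds for the other player. Define the bounded smooth function
$$
K=\frac{\tau e^{-\rho}}2\int_0^\beta\frac{\sin^2s}{c_2(s)}ds-\frac{\sigma e^{\rho}}2\int_0^\alpha\frac{\sin^2s}{c_1(s)}ds .
$$
By (4), $\Delta(E-K)\le O(h^2a^2)$, while $\Delta\log(N_1N_2)\asymp h^2a^2$. Hence, for large $C$ and small $h$, an unclipped round does not increase
$$
W=H+g/2-K-C\log(N_1N_2).
$$

Now suppose that clipping adds a vector $s\ge0$ to $R$. This does not increase $N_1$, and it raises $x^{*\top}R$ by at least $\min_ix_i^*\,\|s\|$. So $H$ drops by at least that amount. The other terms of $W$ are $O(h)$-Lipschitz in $(R,Q)$. The following column update changes by $O(h\|s\|)$, and $H$ is Lipschitz. Thus, for small $h$, clipping $R$ only lowers $W$. The same holds for clipping $Q$.

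It follows that $W$ is eventually nonincreasing, so $H=O(\log N_1)$. In particular $a=O(N_1^{-1/3})$, and clipping eventually stops.

**Step 2: Removing the oscillations.** Near $a=0$, a round acts on $(p,q)$ as a linear map $M$ plus $O(ha^2)$, where
$$
M:\quad p'=p+q/N_1,\qquad q'=q-p'/N_2 .
$$
The parameters $(h,\rho)$ change by $O(h^2a^2)$. The map $M$ preserves the quadratic part of $hE$,
$$
\mathcal E=\tfrac12\big(e^{\rho/2}p^2+e^{-\rho/2}q^2+hpq\big).
$$
For $h<2$ this form is positive definite, and $M$ is conjugate to a rotation by the angle $\vartheta$ with $2\sin(\vartheta/2)=h$. Its eigenvectors are those of $(M-I)/h$, so they are smooth up to $h=0$.

Let $\Phi$ be a homogeneous polynomial of degree $j$ in $(p,q)$, with coefficients smooth in $(h,\rho)$. If $j\vartheta<2\pi$, there is a polynomial $K_j$ of the same kind with
$$
K_j\circ M-K_j=h(\Phi-\langle\Phi\rangle).\tag{9}
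$$
Here $\langle\Phi\rangle$ is the rotational mean. It is zero for odd $j$, and a multiple of $\mathcal E^{j/2}$ for even $j$. To solve (9), divide the $m$-th angular harmonic of $\Phi$ by $(e^{im\vartheta}-1)/h$. This factor is smooth and nonzero for $0<|m|\le j$.

By (3), $\Delta E/h$ is smooth and $O(a^3)$. Apply (9) to its cubic part, and then to the resulting quartic part. For $V=E-K_3-K_4$ we obtain
$$
\Delta V=h\big(\chi(h,\rho)\mathcal E^2+O(a^5)\big),\qquad hV=\mathcal E(1+O(a)),\tag{10}
$$
with $\chi$ smooth.

Apply (9) also to the quadratic part of $\Delta N_i/h$, whose mean at $h=0$ is $\mathcal E/2$ by (4). This gives corrected scales $\tilde N_i=N_i+O(a^2)$ with
$$
\Delta\tilde N_i=h\mathcal E\big(\tfrac12+O(a+h)\big).\tag{11}
$$

**Step 3: The coefficient.** Divide (10) by $h$, set $\rho=0$, and let $h\to0$. Along the flow,
$$
\sum_i\frac{d_i}2\Big(1-\frac1{c_i}\Big)-\frac d{dt}(K_3+K_4)=\chi(0,0)\mathcal E^2+O(a^5).
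$$
Integrate over the closed orbit $2-\cos\alpha-\cos\beta=\delta$, with $\delta\to0$. The orbit runs clockwise, its period tends to $2\pi$, and $\mathcal E\sim\delta$ on it. Since $\frac d{d\beta}(\sin\beta/c_2)=c_2^{-2}$, Green's theorem gives
$$
\oint d_1\Big(1-\frac1{c_1}\Big)dt=\oint\frac{\sin\beta}{c_2}\,\frac{c_1-1}{c_1^2}\,d\alpha=\iint\frac{c_1-1}{c_1^2c_2^2}\,d\alpha\,d\beta .
$$
We have $(c_1-1)/c_1^2=-\tau\alpha-(\frac12+2\tau^2)\alpha^2+O(\alpha^3)$, and the enclosed region is symmetric in $\alpha$. The integral is therefore $-(\frac12+2\tau^2)\pi\delta^2(1+o(1))$. Adding the other player's term gives $\chi(0,0)=-\kappa/2$.

**Step 4: The invariant and the rates.** By (11) and Step 1, $\tilde N_1$ is eventually increasing, and $\Delta(\tilde N_1-\tilde N_2)=O(\tilde N_1^{-1/3}\Delta\tilde N_1)$. Summing gives $\rho=O(N_1^{-1/3})$. Now (10) and (11) yield
$$
\Delta\log V=-\big(\kappa+O(\tilde N_1^{-1/3})\big)\,\Delta\log\tilde N_1 .
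$$
The errors are summable, so $V\tilde N_1^\kappa$ has a positive limit. Since $V\sim H$, so does $HN_1^\kappa$.

Equation (11) becomes $\Delta\tilde N_1\sim C\tilde N_1^{-2-\kappa}$. Hence $N_1\sim N_2\sim C't^\gamma$, and $a^2\asymp hH\asymp t^{2\gamma-1}$. Together with (7), this gives the rate of the last iterate. The regret is $\max_iR_{T,i}+O(1)=\Theta(T^\gamma)$.

For $\psi=(1,-1)$ we have $\psi^\top R_t=(C''(2x_1^*-1)+o(1))t^\gamma$ with $C''>0$. The right side of (8) is then
$$
\Big(C''(2x_1^*-1)\frac\gamma{k+\gamma}+o(1)\Big)T^{k+\gamma}.
$$
Combining this with the column version and (7) gives the rate of the averages.

**Step 5: Condition (5) excludes (a).** Suppose that (5) holds away from equilibrium and that the state is bounded. By Lemma 2.2, $(h,\rho)$ converges, with $0<\lim h<\sqrt3$, and $\Delta R,\Delta Q\to0$. Since $\Delta R\ge r$, and similarly for $Q$, the gap of $(x_t,y_t)$ tends to zero. Thus $a_t\to0$ and clipping stops. From then on $\Delta(N_1^2)\asymp q^2$ and $\Delta(N_2^2)\asymp p'^2$, so $\sum_ta_t^2<\infty$.

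Because $3\vartheta<2\pi$, equation (9) applies to the cubic part of $\Delta E/h$. It gives $E-K_3\asymp a^2$ and $\Delta(E-K_3)=O(a^4)$. As $a_t$ is never zero, $\log(E-K_3)$ has summable increments. This contradicts $a_t\to0$. ∎

## C Proof of Theorem 3.2

Fix a small $\varepsilon>0$, and let $A$ be a $3\times3$ game close to $A_\varepsilon$. The linear system for the equilibrium and the value is nonsingular, so both depend smoothly on $A$. By the implicit function theorem, so do the orbits $\Gamma_J$ and the point $J_0$.

Items 1 and 3 of Proposition 2.5 persist, with the multipliers kept on the unit circle by Lemma 2.4. The matrix $D\bar f(J_0)$ remains stable, with trace greater than $-2\bar G(J_0)$. All constructions below are smooth in $A$, with locally uniform constants.

**Step 1: Normal form.** By Floquet's theorem, there are coordinates $(\phi,J,\eta)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R^2\times\mathbb C$ near $\Gamma_{J_0}$ in which (2) reads
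$$
\dot\phi=\Omega(J)+O(|\eta|),\qquad\dot J=0,\qquad\dot\eta=i\nu(J)\eta+O(|\eta|^2).
$$
By item 1, we can take $0<|\nu|<\Omega/3$.

Let $O_j$ denote a smooth function vanishing to order $j$ at $(\eta,h)=0$. We claim that a smooth change of variables, equal to the identity at $(\eta,h)=0$, brings an unclipped round to the form
$$
\begin{aligned}
\phi'&=\phi+h\Omega(J)+h^2\Omega_1(J)+O(h|\eta|+h^3),\\
J'&=J+h^2\bar f(J)+h^2O_1,\\
h'&=h-h^3\bar G(J)+h^3O_1,\\
\eta'&=\big(1+ih\nu(J)+h^2\nu_1(J)\big)\eta+hO_3,
\end{aligned}\tag{12}
$$
where $\nu_1$ is complex.

Consider replacing $\eta$ by $\eta+K(\phi,J)\eta^j\bar\eta^lh^m$. This changes the coefficient of $h\cdot\eta^j\bar\eta^lh^m$ in $\Delta\eta$ by
$$
\Omega\,\partial_\phi K+i(j-l-1)\nu K .
$$
For $0<|j-l-1|\le3$, this operator is invertible on smooth periodic functions, because $0<|\nu|<\Omega/3$. We make three groups of substitutions, in order.

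1. The case $(j,l,m)=(0,0,1)$ removes the term $h^2$ from $\Delta\eta$, leaving $\Delta\eta=ih\nu\eta+hO_2$.
2. Substitute $J\to J+hK$, $h\to h+h^2K$ and $\phi\to\phi+hK$ in turn, each with its own $K(\phi,J)$. Each adds $\Omega\,\partial_\phi K$ to the relevant coefficient, and so can replace it by its mean. This gives the first three lines of (12) and keeps the form of $\Delta\eta$.
3. Treat the monomials with $j+l+m=2$. All can be removed except $\eta h$, whose coefficient can be replaced by its mean. The other effects of these substitutions fall into the remainders.

This proves (12). Define $\mu(J)$ by $|1+ih\nu+h^2\nu_1|=1-\mu h^2+O(h^3)$.

**Step 2: The volume forces contraction in $\eta$.** Evaluate the Jacobian of (12) at $J=J_0$, $\eta=0$. In the order $(\phi,J,h,\eta)$ it is block triangular up to $O(h^3)$. Its log determinant is
$$
h^2\big(\operatorname{tr}D\bar f-3\bar G-2\mu\big)+O(h^3).
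$$
The measure in Lemma 2.4 is homogeneous of degree $8$ on $\mathbb R^6$. Its density in our coordinates is therefore $h^{-9}e^{L(\phi,J,h,\eta)}$, with $L$ smooth up to $h=0$. The factor $h^{-9}$ adds $9h^2\bar G+O(h^3)$ to the log expansion of the measure.

Write $L_h(\phi)=L(\phi,J_0,h,0)$. Since $\bar f(J_0)=0$, Lemma 2.4 gives
$$
0\ge h^2\big(\operatorname{tr}D\bar f+6\bar G-2\mu\big)+L_h(\phi+h\Omega+h^2\Omega_1)-L_h(\phi)+O(h^3).
$$
Integrating over $\phi$ cancels the two $L_h$ terms. Dividing by $h^2$ and letting $h\to0$, we find that at $J_0$,
$$
\mu\ge3\bar G+\tfrac12\operatorname{tr}D\bar f>2\bar G .
$$

**Step 3: A trapping region.** Since $D\bar f(J_0)$ is stable, there are an inner product and constants $c,\delta>0$ such that $\langle J-J_0,\bar f(J)\rangle\le-2c|J-J_0|^2$ whenever $|J-J_0|\le\delta$. Shrink $\delta$ so that $\mu>2\bar G>0$ on this ball. Define
$$
\mathcal U=\{|J-J_0|<\delta,\ \ |\eta|<h^{2/3},\ \ 0<h<h_0\}.
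$$
For small $\delta$ and $h_0$, all entries of $R$ and $Q$ are large on $\mathcal U$, so no clipping occurs. On $\mathcal U$, equation (12) gives
$$
\begin{aligned}
|J'-J_0|&\le(1-ch^2)|J-J_0|+O(h^{8/3}),\\
|\eta'|&\le h^{2/3}\big(1-\mu h^2+O(h^{7/3})\big),\\
h'^{2/3}&=h^{2/3}\big(1-\tfrac23\bar Gh^2+O(h^{8/3})\big).
\end{aligned}
$$
Hence $\mathcal U$ is forward invariant when $h_0$ is small.

Moreover, $\Delta(h^{-2})=2\bar G(J)+O(h^{2/3})$. Thus $h_t\to0$ and $\sum_th_t^2=\infty$, so the first inequality forces $J_t\to J_0$. Every trajectory in $\mathcal U$ therefore approaches $\Gamma_{J_0}$, with
$$
\|R_t\|\sim C_1\sqrt t,\qquad\|Q_t\|\sim C_2\sqrt t,\qquad C_1,C_2>0 .
$$

**Step 4: The gap.** Along such a trajectory, the regret is $\Theta(\sqrt T)$. The amplitude is bounded away from zero on $\Gamma_{J_0}$, so (7) bounds the gap of the last iterate from below. Equations (7) and (8) give $\operatorname{gap}_k(T)=O(T^{-1/2})$.

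For the lower bound, take $\psi=e_2$ in (8) and use item 3 of Proposition 2.5:
$$
\sum_{t=1}^Tt^ke_2^\top Ay_t\ge C_1\varepsilon\,T^{k+1/2}\Big(0.94-1.06\,\frac k{k+1/2}-o(1)\Big).
$$
For $0\le k\le3$, the bracket eventually exceeds $0.03$. Dividing by $\sum_{t\le T}t^k$ and applying (7) gives $\operatorname{gap}_k(T)=\Omega(T^{-1/2})$.

**Step 5: The standard initialization.** Take $A=A_\varepsilon$, for which $A\mathbf 1=0$. By item 4, for every $m>0$ there is a state $(R^\circ,m\mathbf 1)$ whose coordinates $z$ lie on $\Gamma_{J_0}$. It satisfies $R^\circ=m(\mathbf 1+O(\varepsilon))$. Put
$$
x^\circ=\frac{R^\circ}{\mathbf 1^\top R^\circ},\qquad g_0=m-x^{\circ\top}R^\circ,\qquad\lambda=g_0-\mathbf 1^\top R^\circ,
$$
and define the $4\times4$ game
$$
\tilde A=\begin{pmatrix}A&4(R^\circ+g_0\mathbf 1)\\\lambda\mathbf 1^\top&\lambda\end{pmatrix}.
$$

From $R_0=Q_0=0$, both players start uniform. The vector $\tilde Ay_0=(R^\circ+g_0\mathbf 1,\lambda)$ has mean $g_0$, so $R_1=(R^\circ,0)$. Next, $x_1^\top\tilde Ay_0=m$, and the fourth column pays $4m$ against $x_1$. For large $m$ this gives $Q_1=(m\mathbf 1-A^\top x^\circ,0)$.

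The first three coordinates of $R_1$ and $Q_1$ form a state with $h\asymp1/m$, whose $z$ is within $O(h)$ of $\Gamma_{J_0}$. For large $m$, this state lies in $\mathcal U$.

The entries of the fourth row equal $-3m+O(\varepsilon m)$, and the first three entries of the fourth column equal $4m+O(\varepsilon m)$. For large $m$, both extra actions have strictly negative instantaneous regret in every round, so their coordinates stay zero. From round $1$ on, the dynamics and the gaps are those of $A$, and Step 4 applies.

Finally, fix such an $m$ and perturb $\tilde A$. The state $(R_1,Q_1)$ and the coordinates defining $\mathcal U$ vary continuously, and all the inequalities used above are strict. The conclusions therefore hold on a neighborhood of $\tilde A$ in $\mathbb R^{4\times4}$. ∎
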